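# Feedback Annealing with a Vanishing Minimal Temperature: Self-Tuned Cooling and a Scale-Free Convergence Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kolonko and Tran proposed a temperature rule that cools after every accepted candidate and reheats slightly after every rejected one. They stop the temperature at a fixed positive minimum. We ask what the rule does when this minimum is withdrawn. We assume a finite state space, Metropolis acceptance, an irreducible reversible generating probability, temperature steps $\Delta n^{-\gamma}$ with $1/2<\gamma\le 1$, and positive lower bounds of order $o(1/\log n)$.

We determine exactly the valleys of the cost function in which the search can end. Unless the final valley is flat, the rule creates a slow schedule of its own, logarithmic for $\gamma<1$, and we find $1/T_n$ up to an almost sure error $o(1)$. The search converges in probability to the optimal solutions if and only if $\gamma$ exceeds an explicit number $\gamma^*$. Unlike Hajek's constant, $\gamma^*$ does not change when the costs are rescaled.

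KEYWORDS: SIMULATED ANNEALING, FEEDBACK TEMPERATURE SCHEDULE, LOGARITHMIC COOLING, PATHWISE BALANCE EQUATIONS

## 1 Introduction

Simulated annealing looks for the minimum of a cost function $c$ on a finite set $S$ by proposing random neighbours of the current solution. A worse neighbour is accepted with a probability governed by the temperature. For a schedule $t_n\downarrow0$ fixed in advance, Hajek [5] proved that the search converges in probability to the set $S^*$ of optimal solutions if and only if

$$\sum_n \exp(-d^*/t_n)=\infty, \tag{1}$$

where $d^*$ is the largest depth of a non-optimal local minimum (see also [11]). To use a schedule $C/\log n$ one therefore has to know the scale of the costs.

One may instead let the search control its own temperature. Kolonko [8] modelled schedules that switch at stopping times. Bélisle [1] allowed adaptive schedules when candidates are drawn from the whole space, and Herty and Zanella [7] feed back the distribution of a particle system. Our starting point is the first rule of Kolonko and Tran ([9], Theorem 3). It lowers the temperature by an amount of order $\Delta_n$ if the $n$-th candidate is accepted and raises it a little otherwise. They show that the temperature tends to a prescribed minimum $\vartheta_0>0$ and that the solutions approach the equilibrium at $\vartheta_0$. This limit does not depend on the feedback, and it gives positive mass to non-optimal states.

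The rule, however, has a built-in brake: at low temperature few candidates are accepted, so cooling slows down. *Can this brake replace the minimal temperature?* We have not found this question in the literature. We answer it for steps $\Delta_n=\Delta n^{-\gamma}$ in the whole range $1/2<\gamma\le1$ admitted in [9], on every finite landscape with an irreducible reversible generating probability.

The answer cannot be obtained by inserting the random temperatures into (1). The search may converge to the optimum although its temperatures violate (1) almost surely. It may also abandon the optimum almost surely.

Our main tool is the balance of weighted crossings of a cut. For fixed schedules this idea is due to Connors and Kumar [3], and Borkar [2] gave a pathwise form. Also for fixed schedules, Niemiro and Pokarowski [10] identified the recurrent classes and Hannig, Chong and Kulkarni [6] studied relative frequencies. Here the temperature is itself an unknown of the balance equations and has to be determined together with the recurrent class.

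Section 2 sets up the model. Section 3 describes the limit of the solutions and Section 4 that of the temperature. Section 5 contains examples and a comparison with fixed schedules, and Section 6 a summary. All proofs are in the appendix.

## 2 The Feedback Scheme and the Valleys of the Landscape

Let $c:S\to\mathbb R$ be non-constant. The generating probability $G$ is an irreducible Markov matrix on $S$ with $\mu(x)G(x,y)=\mu(y)G(y,x)$ for some positive $\mu$. This covers symmetric $G$ and the uniform choice from symmetric neighbourhoods.

An *edge* is an ordered pair $(x,y)$ with $G(x,y)>0$, loops included. Its *level* is $\lambda(x,y):=\max\{c(x),c(y)\}$. The Metropolis acceptance probability is

$$\alpha(x,t,y)=\exp\big(-(\lambda(x,y)-c(x))/t\big). \tag{2}$$

The process starts from arbitrary $X_0=x_0$ and $T_0=t_0>0$. Given the history $\mathcal F_n$, a candidate $Y_{n+1}$ is drawn from $G(X_n,\cdot)$. With probability $\alpha(X_n,T_n,Y_{n+1})$ we set $Z_{n+1}=1$ and $X_{n+1}=Y_{n+1}$. Otherwise $Z_{n+1}=0$ and $X_{n+1}=X_n$. Then

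$$\begin{aligned}\xi_{n+1}&:=Z_{n+1}-\delta\,\alpha(X_n,T_n,Y_{n+1})\,\mathbf 1_{[c(Y_{n+1})>c(X_n)]},\\ T_{n+1}&:=\max\{\vartheta_{n+1},\;T_n-\Delta_{n+1}\xi_{n+1}\}.\end{aligned} \tag{3}$$

For constant $\vartheta_n$ this is rule (7) of [9]. Throughout this paper we assume

$$0\le\delta<1,\qquad \Delta_n=\Delta n^{-\gamma}\ \ (\Delta>0,\ \tfrac12<\gamma\le1),\qquad \vartheta_n>0,\quad \vartheta_n\log n\to0 . \tag{4}$$

The bounds $\vartheta_n$ may decrease arbitrarily fast. They only prevent a long run of acceptances from driving the temperature to exactly 0, where it would stay.

With $\vartheta_n\equiv0$ such freezing has positive probability, but the almost sure statements below remain true on the event that it does not occur. Indeed, $T_n$ has finitely many possible positive values, and bounds $\vartheta_n\le 1/n$ chosen below all of them leave the process unchanged on that event.

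**Definition**

(i) A *valley* is a connected set $V\subset S$ that contains an edge and whose outside neighbours all have costs greater than $\max_V c$. We attach four levels $m\le\ell\le h<r$ to it:

- $m:=\min_V c$, attained on the *bottom* $B=B(V)$;
- $\ell$, the least level of an edge inside $V$;
- $h:=\max_V c$;
- $r$, the least cost of an outside neighbour, with $r:=\infty$ for $V=S$.

We put $g:=\ell-m$ and $d:=h-m$. The valley is *flat* if $d=0$.

(ii) Let

$$\rho^-(V):=\frac{h-\ell}{h-m},\qquad \rho^+(V):=\frac{r-\ell}{r-m}, \tag{5}$$

where $\rho^-(V):=0$ for flat $V$ and $\rho^+(S):=1$. We call $V$ *stable* if

$$\rho^-(V)<\gamma\le\rho^+(V). \tag{6}$$

A single state without a loop is not a valley, and the lowest edge of a valley need not touch its bottom. Flat valleys are always stable. For the others, (6) means

$$(1-\gamma)\,d<g\le(1-\gamma)(r-m), \tag{7}$$

where the second inequality is omitted for $V=S$.

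## 3 Convergence of the Solution Process

Let $R$ be the random set of states that are visited infinitely often.

**Theorem 1**

Under the assumptions of Section 2:

(a) $R$ is almost surely a stable valley.

(b) $\mathbf P(R=V)>0$ for every stable valley $V$.

(c) $\lim_{n\to\infty}\mathbf P(R=V,\ X_n\notin B(V))=0$ for every stable valley $V$.

This leads to a counterpart of (1). With $\max\emptyset:=0$, put

$$\gamma^*:=\max\Big\{\frac{r(V)-\ell(V)}{r(V)-m(V)}\ \Big|\ V\text{ a valley},\ V\cap S^*=\emptyset\Big\}. \tag{8}$$

**Theorem 2**

Under the assumptions of Section 2, the limit $p:=\lim_{n\to\infty}\mathbf P(X_n\in S^*)$ exists, and:

(a) $p=1$ if and only if $\gamma>\gamma^*$.

(b) $p=0$ if and only if no stable valley meets $S^*$.

(c) $\gamma^*<1$ if and only if every flat valley lies in $S^*$.

The criterion involves neither $t_0$, $\Delta$ nor the reheating parameter $\delta$. It is the same for all cost functions $ac+b$ with $a>0$.

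If neighbouring states have different costs, there are no flat valleys. The example $\Delta_n=1/n$ of [9] then converges to the exact optimum without any tuning. A non-optimal flat valley, on the other hand, defeats the rule for every $\gamma$, because moves between states of equal cost keep lowering the temperature.

## 4 The Temperature Schedule Generated by the Feedback

Let $s_n:=\Delta_1+\dots+\Delta_n$. For a valley $V$ put

$$\kappa:=\frac1{\mu(B)}\sum_{x,y\in V:\ \lambda(x,y)=\ell}\mu(x)G(x,y)\big(1-\delta\,\mathbf 1_{[c(y)>c(x)]}\big)>0. \tag{9}$$

We write $a_n\sim b_n$ if $a_n/b_n\to1$.

**Theorem 3**

Under the assumptions of Section 2, let $V$ be a stable valley. The following hold almost surely on $[R=V]$.

(a) If $V$ is flat, then $T_n\log n\to0$.

(b) If $V$ is not flat, then $T_n=\vartheta_n$ only finitely often, and

$$\exp(g/T_n)\sim\frac\kappa g\,s_n(\log s_n)^2 . \tag{10}$$

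In particular

$$T_n\sim\frac{g}{(1-\gamma)\log n}\quad(\gamma<1),\qquad T_n\sim\frac g{\log\log n}\quad(\gamma=1). \tag{11}$$

(c) If $V$ is not flat, then for all $x\in V$

$$\#\{k\le n\mid X_k=x\}\sim\frac{\mu(x)}{\mu(B)}\sum_{k\le n}\exp\big(-(c(x)-m)/T_k\big). \tag{12}$$

The heuristic explanation is as follows. In equilibrium within $V$, most accepted moves use the lowest edges, and they occur at a rate of order $e^{-g/T}$. The temperature therefore obeys $dT/ds=-\kappa e^{-g/T}$, which gives (10). Condition (7) says that this schedule is warm enough to reach the top of $V$ again and again, but too cold to cross its rim. The factor $(\log s_n)^2$ decides the boundary case and makes convergence fail at $\gamma=\gamma^*$.

The difficulty of the proof is that equilibrium cannot be assumed. A single visit to a side valley with cheap moves may lower the temperature so much that the process never returns.

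## 5 Examples and Comparison with Fixed Schedules

In both examples $S=\{1,2,3,4\}$ is a path and $G$ is uniform on the neighbours.

**Example 1.** Let the costs be $(0,6,1,2)$. There are two valleys: $\{3,4\}$ with $(\rho^-,\rho^+)=(0,\frac45)$, and $S$ with $(\rho^-,\rho^+)=(\frac23,1)$. We obtain three phases.

| exponent | possible values of $R$ | $\lim\mathbf P(X_n\in S^*)$ |
|---|---|---|
| $1/2<\gamma\le2/3$ | $\{3,4\}$ | $0$ |
| $2/3<\gamma\le4/5$ | $\{3,4\}$ and $S$ | strictly between $0$ and $1$ |
| $4/5<\gamma\le1$ | $S$ | $1$ |

In the first phase the optimum is almost surely given up for good, even if the search starts there. No fixed schedule $t_n\downarrow0$ does this. If $\sum e^{-6/t_n}<\infty$, the search stays in state 1 with positive probability, and otherwise (1) holds.

**Example 2.** Let the costs be $(0,1,H,2)$ with $H>2$, and let $\gamma<1$. Both valleys, $\{1,2\}$ and $S$, contain the optimum and have $g=1$. So the search converges to the optimum and $T_n\log n\to1/(1-\gamma)$, however large $d^*=H-2$ is.

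For $H-2>1/(1-\gamma)$ the series (1) converges along almost every realized temperature sequence. Replayed as a fixed schedule, that sequence would leave the search in state 4 with positive probability. The feedback succeeds because it does not cool while the search waits there.

The next theorem gives a general advantage over monotone fixed schedules.

**Theorem 4**

In addition to the assumptions of Section 2, let $c(x)\ne c(y)$ for every edge $(x,y)$, let $c$ have a non-optimal local minimum, and let $\gamma^*<\gamma<1$.

(a) There is $q>0$ such that, for every $a>0$, the scheme (3) applied to $ac$ almost surely spends only $O(n^{1-q})$ of its first $n$ steps outside $S^*$.

(b) No fixed non-increasing positive schedule has this property, for any $q>0$.

## 6 Summary

The first feedback rule of [9] does not need a fixed minimal temperature if all flat valleys are optimal and $\gamma$ is close enough to 1. The exact condition is $\gamma>\gamma^*$. In a non-flat final valley the rule adjusts itself to the scale of the costs, while reheating affects only the constant $\kappa$ in the limit law of the temperature.

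All results are asymptotic for a fixed landscape, and we give no bound on the time needed to enter the limiting regime. The second rule of [9], which was used there for job shop scheduling, weights uphill moves by $1/\alpha$ and is not covered.

## Appendix

### A.1 Auxiliary Results

Put $\beta_n:=1/T_n$ and $\bar\xi_{n+1}:=\mathbf E[\xi_{n+1}\mid\mathcal F_n]$. Let $\underline G$ be the least positive entry of $G$. The letter $K$ denotes constants that may change from line to line. We use three general facts.

**(L)** If $\zeta_k\ge0$ are adapted and uniformly bounded, then almost surely $\sum\zeta_k$ and $\sum\mathbf E[\zeta_k\mid\mathcal F_{k-1}]$ either both converge, or both diverge with asymptotically equal partial sums. This is Lévy's form of the Borel–Cantelli lemma, see [4].

**(A)** Let $p_k>0$, $P_n:=\sum_{k\le n}p_k\to\infty$ and $\sum_{k\le n}a_k\sim CP_n$ with $C>0$. If $f_k>0$ is eventually non-decreasing and $f_nP_n=O(\sum_{k\le n}f_kp_k)$, then $\sum_{k\le n}f_ka_k\sim C\sum_{k\le n}f_kp_k$. Indeed, summation by parts bounds the difference by $o(f_nP_n)$.

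**(S)** Let $u\ge0$ on $V$, $\emptyset\ne B\subset V$ and $Q\ge0$. If $\min_Du\le K(\max_{V\setminus D}u+Q)$ for all non-empty $D\subset V\setminus B$, then $\max_Vu\le K'(\max_Bu+Q)$, where $K'$ depends only on $K$ and $|V|$. To see this, start with $D=V\setminus B$ and repeatedly remove from $D$ a minimizer of $u$.

For Theorem 1(b) we need a version of the process confined to a valley $W$. For $x\in W$ let $A(x,t):=\sum_{y\in W}G(x,y)\alpha(x,t,y)$. Some edge from $x$ stays in $W$, and $h(W)<r(W)$. Hence there is $t_W>0$ with

$$\sum_{y\notin W}G(x,y)\alpha(x,t,y)\le\tfrac{1-\delta}2A(x,t)\qquad(x\in W,\ t\le t_W).$$

A *$W$-process* starts at some time $N$ in $W$ with a positive temperature. It follows Section 2 with two changes. Candidates outside $W$ are always rejected, and for such a candidate we put $\xi_{n+1}:=0$ if $T_n>t_W$. With $A_n:=A(X_n,T_n)$ we then have $|\xi_{n+1}|\le1$ and

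$$\tfrac{1-\delta}2A_n\le\bar\xi_{n+1}\le\mathbf E\big[|\xi_{n+1}|\ \big|\ \mathcal F_n\big]\le2A_n. \tag{13}$$

The original process is an $S$-process. Lemmas 1–3 hold for every $W$-process.

**Lemma 1**

Almost surely one of the following two cases occurs.

(F) $R$ is a flat valley and $T_n\log n\to0$.

(N) $T_n\to0$, $\beta_n=O(\log n)$, and $T_n>\vartheta_n$ for large $n$. The series $\sum\Delta_{n+1}A_n$ and $\sum\Delta_n|\xi_n|$ converge, and $\sup_{k\ge n}(\beta_n-\beta_k)\to0$.

**Proof:** 1. Let $M_n:=\sum_{N<k\le n}\Delta_k(\xi_k-\bar\xi_k)$. Since $\gamma>1/2$, the martingale $\sum(\log k)^2(M_k-M_{k-1})$ converges. Summation by parts gives

$$\varepsilon_n:=\sup_{j,k\ge n}|M_k-M_j|=o\big((\log n)^{-2}\big)\quad\text{a.s.}$$

Iterating (3) and using $\bar\xi_j\ge0$, we obtain for $k\ge n$

$$T_k\le\max\Big\{T_n-\sum_{n<j\le k}\Delta_j\bar\xi_j,\ \sup_{i>n}\vartheta_i\Big\}+\varepsilon_n. \tag{14}$$

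2. Let $\underline c$ be the least positive cost difference along an edge and let $\theta_n:=\underline c/(2\log n)$. Call $n$ *cold* if $T_n\le\theta_n$. At a cold time an uphill move has conditional probability at most $n^{-2}$, so almost surely only finitely many such moves occur.

A *sink* is either a flat valley or a *pit*, that is, a state all of whose neighbours are strictly higher. From every state a path with non-increasing costs leads to a sink. It is followed with probability at least $\underline G^{|S|}$ at any temperature. By the Borel–Cantelli lemma, a sink is visited during $[j,j+\log^2j]$ for all large $j$. A sink can be left only by an uphill move.

3. In a flat valley $\bar\xi\ge(1-\delta)\underline G/2$. Also $\sum_{n<j\le2n}\Delta_j\ge\Delta/2$. Suppose that $n$ is large and cold, $k\in\{2n,2n+1\}$, and the process stays in a flat valley during $[n,k]$. Then the first term of the maximum in (14) is negative, so

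$$T_k\le\sup_{i>n}\vartheta_i+\varepsilon_n=o(1/\log k). \tag{15}$$

Now suppose that, for a sufficiently large $n$, the state $X_n$ lies in a flat valley $V$ and $T_n\le\theta_n/2$. By (14) all times in $[n,2n]$ are cold. So the process stays in $V$, and (15) gives $T_{2n}\le\theta_{2n}/2$. By induction it remains in $V$ and cold for ever. All candidates inside $V$ are accepted, so $R=V$ almost surely, and (15) yields (F).

4. Suppose that (F) fails. If all late times were cold, the process would be absorbed in a sink. A flat valley is excluded by step 3. In a pit $T_n$ cannot decrease, which contradicts $0<T_n\le\theta_n$. Hence every maximal interval of cold times is finite.

Consider such an interval beginning at a large time $j$. For $j\le k\le j+\log^2j$ we have

$$T_k\ge\theta_{j-1}-\Delta_j(1+\log^2j)>\theta_j/2 .$$

The rest of the interval, if any, is spent in a sink. In a pit the temperature does not fall, and in a flat valley $T_k>\theta_k/2$ by step 3. Thus $T_k>\theta_k/2>\vartheta_k$ for all large $k$.

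5. It follows that $T_{k+1}=T_k-\Delta_{k+1}\xi_{k+1}$ eventually, so the partial sums of $\sum\Delta_k\xi_k$ are bounded above. Apply (L) to the positive and negative parts. By (13), these sums would tend to $\infty$ if $\sum\Delta_{k+1}A_k=\infty$. So the latter series converges, and by (L) so does $\sum\Delta_k|\xi_k|$.

Therefore $T_n$ converges. The limit is 0, since otherwise $A_k$ would be bounded away from 0 while $\sum\Delta_k=\infty$. Finally, $T_k\le T_n+\varepsilon_n$ for large $n$ and $k\ge n$, whence $\beta_n-\beta_k\le\beta_n^2\varepsilon_n\to0$. ■

In case (N) the sequence $(T_n)$ has bounded variation, and for large $k$

$$|\beta_{k+1}-\beta_k|\le K(\log k)^2\Delta_{k+1}|\xi_{k+1}| . \tag{16}$$

Since $T_n\to0$, infinitely many candidates are accepted. So the connected set $R$ contains an edge. In the next two lemmas we fix a connected set $V\subset W$ containing an edge, define $m,\ell,h,g,d,B,\kappa$ as for a valley, and let $E_V$ be the event that (N) holds and $R=V$.

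**Lemma 2**

a) Almost surely on $E_V$, the set $V$ is a non-flat valley,

$$\sum_ke^{-d\beta_k}=\infty,\qquad\text{and}\qquad\sum_ke^{-(r-m)\beta_k}<\infty\ \text{ if }V\ne W. \tag{17}$$

b) Let $v_k\ge0$ be adapted and put $I_n:=\sum_{k<n}v_ke^{-d\beta_k}$. Almost surely on $E_V\cap[\sum|v_{k+1}-v_k|<\infty]$,

$$\sum_{k<n}v_ke^{-(h-c(x))\beta_k}\mathbf 1_{[X_k=x]}=\Big(\frac{\mu(x)}{\mu(B)}+o(1)\Big)I_n+O(1)\qquad(x\in V), \tag{18}$$

$$\sum_{k<n}v_ke^{-(h-\ell)\beta_k}\xi_{k+1}=(\kappa+o(1))I_n+O(1), \tag{19}$$

$$\sum_{k<n}v_ke^{-(h-\ell)\beta_k}|\xi_{k+1}|=O(I_n+1). \tag{20}$$

**Proof:** 1. We begin with (18). Truncating at integer levels, we may assume that $(v_k)$ is uniformly bounded. Denote the left side of (18) by $\mu(x)U_n(x)$, and put $U_n:=\max_{x\in V}U_n(x)$.

For $\emptyset\ne D\subsetneq V$ let $\lambda_D$ be the least level of an edge between $D$ and $V\setminus D$. Put $w_k:=v_ke^{-(h-\lambda_D)\beta_k}$. Summation by parts gives

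$$\Big|\sum_{N\le k<n}w_k\big(\mathbf 1_D(X_{k+1})-\mathbf 1_D(X_k)\big)\Big|\le2w_N+2\sum_{N\le k<n-1}|w_{k+1}-w_k|. \tag{21}$$

The right side is bounded, because $t\mapsto e^{-a/t}$ is bounded and Lipschitz for $a\ge0$, and $(v_k)$ and $(T_k)$ have bounded variation.

Let $(x,y)$ be an edge crossing this cut in either direction. The conditional means of $w_k\mathbf 1_{[X_k=x,X_{k+1}=y]}$ add up to

$$G(x,y)\sum_{k<n}v_ke^{-(h-c(x))\beta_k}\,e^{-(\lambda(x,y)-\lambda_D)\beta_k}\,\mathbf 1_{[X_k=x]}. \tag{22}$$

This equals $\mu(x)G(x,y)U_n(x)$ if $\lambda(x,y)=\lambda_D$. Otherwise it is $o(U_n)+O(1)$, since $\beta_k\to\infty$. The process eventually stays in $V$. Hence (L), (21) and reversibility give

$$\sum_{x\in D,\ y\in V\setminus D:\ \lambda(x,y)=\lambda_D}\mu(x)G(x,y)\big(U_n(x)-U_n(y)\big)=o(U_n)+O(1).$$

Suppose that $U_n\to\infty$, and let $u$ be a limit point of $U_n(\cdot)/U_n$. The set $D=\{u=1\}$ is non-empty, and the last relation shows that it cannot be a proper subset of $V$. So $U_n(x)=(1+o(1))U_n+O(1)$ for all $x\in V$. This also holds, trivially, if $U_n$ is bounded.

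Split $I_n$ according to the value $x$ of $X_k$. States outside $B$ carry the additional factor $e^{-(c(x)-m)\beta_k}\to0$. Thus $I_n=(\mu(B)+o(1))U_n+O(1)$, and (18) follows.

2. Take $v\equiv1$. A state of cost $h$ is visited infinitely often. So $I_n\to\infty$, and the sums (18) diverge for all $x\in V$.

An edge $(x,y)$ from $V$ to $W\setminus V$ is used only finitely often. By (L),

$$\sum_ke^{-(\lambda(x,y)-c(x))\beta_k}\mathbf 1_{[X_k=x]}<\infty .$$

This forces $\lambda(x,y)>h$, that is, $c(y)>h$. Neighbours outside $W$ have costs above $h$ as well, so $V$ is a valley. It is not flat, since $\sum\Delta_{k+1}A_k<\infty$.

If $V\ne W$, then $r$ is attained at some $y\in W\setminus V$. Now (18) with $v_k=e^{-(r-h)\beta_k}$ gives the second part of (17).

3. For (19) and (20), split the sums according to $(X_k,Y_{k+1})=(x,y)$ with $x\in V$, and apply (L) to each of the two terms of $\xi_{k+1}$. The sums of conditional means are (22) with $\ell$ in place of $\lambda_D$, multiplied by $1$ and by $\delta\mathbf 1_{[c(y)>c(x)]}$ respectively. For $y\notin W$ they are at most this large.

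Edges of level above $\ell$, which include all edges leaving $V$, contribute $o(I_n)+O(1)$. By (18), the edges of level $\ell$ produce the constant (9). Adding the two terms instead of subtracting them gives (20). ■

**Lemma 3**

Almost surely on $E_V$ we have $\rho^-(V)<\gamma$, and (10) holds.

**Proof:** Write $\rho:=\rho^-(V)$, so that $h-\ell=\rho d$.

1. Suppose that $\rho\ge\gamma$, and take $v\equiv1$. Then $I_n\to\infty$. The last property in (N) gives $I_k\ge\frac k2e^{-d\beta_k}$ for large $k$. Hence

$$e^{-\rho d\beta_k}\le(2I_k/k)^\gamma\le K\Delta_{k+1}I_k .$$

Since $\sum\Delta_k|\xi_k|<\infty$, Kronecker's lemma shows that the left side of (19) is $o(I_n)$. This contradicts $\kappa>0$. Thus $\rho<\gamma$, and in particular $g>0$.

2. Put $\eta:=(\gamma-\rho)/4$ and $y_k:=d\beta_k/\log k$. We show that $\limsup y_k\le1-\eta$.

By (16), a positive sequence $(v_k)$ has bounded variation if it is bounded by a negative power of $k$ for large $k$ and satisfies $|\log(v_{k+1}/v_k)|\le K(1/k+|\beta_{k+1}-\beta_k|)$. This applies to

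$$v_k:=k^{-\eta}\min\{1,\;k^{-1}e^{d\beta_k}\}. \tag{23}$$

For this weight $I_n\le\sum k^{-1-\eta}<\infty$, so the series in (20) converges. If $|y_k-1|\le\eta$, then $v_ke^{-\rho d\beta_k}\ge k^{-\rho-3\eta}=k^{\eta-\gamma}$. By (16), for large $k$,

$$|\beta_{k+1}-\beta_k|\,\mathbf 1_{[|y_k-1|\le\eta]}\le v_ke^{-\rho d\beta_k}|\xi_{k+1}| . \tag{24}$$

So the left side is summable. During a stay of $y_k$ in $[1-\eta,1+\eta]$ that begins at a late time $j$, the value of $\beta_k$ therefore changes by at most 1, and $y_k$ rises by at most $d/\log j$. Such a stay cannot last for ever, as $\beta_k\to\infty$. Since $y_{k+1}-y_k\to0$, every non-degenerate subinterval of $[1-\eta,1+\eta]$ is crossed upwards only finitely often. By (17), $\liminf y_k\le1$. These facts together imply $\limsup y_k\le1-\eta$.

3. Now take $v_k:=\Delta_{k+1}s_{k+1}^{\eta-1}e^{d\beta_k}$. We have $\Delta_k/s_k\le1/k$ and $s_k\le K\sqrt k$. Step 2 gives $v_k\le k^{-\eta/3}$ for large $k$, so $(v_k)$ has bounded variation. Here

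$$I_n=\sum_{k<n}\Delta_{k+1}s_{k+1}^{\eta-1}\sim s_n^\eta/\eta\to\infty .$$

Let $F(t):=\int_t^1e^{g/u}\,du$. As $\beta_{k+1}-\beta_k\to0$,

$$F(T_{k+1})-F(T_k)=(1+o(1))\,e^{g\beta_k}\Delta_{k+1}\xi_{k+1}.$$

Use (19) for the main term and (20) for the error. This gives

$$\sum_{k<n}s_{k+1}^{\eta-1}\big(F(T_{k+1})-F(T_k)\big)\sim\kappa I_n .$$

By (A) with $f_k=s_{k+1}^{1-\eta}$ we obtain $F(T_n)\sim\kappa s_n$. Since $F(t)\sim t^2e^{g/t}/g$ as $t\to0$, this reads $e^{g\beta_n}\sim g\kappa s_n\beta_n^2$. Taking logarithms gives $\beta_n\sim(\log s_n)/g$, and (10) follows. ■

A direct consequence of (10) is that, for $a>0$,

$$\sum_ke^{-a\beta_k}<\infty\iff(1-\gamma)a\ge g. \tag{25}$$

In the case of equality the terms are of order $k^{-1}(\log k)^{-2/(1-\gamma)}$.

### A.2 Proof of Theorem 1

**a) The final valley is stable**

Take $W=S$. In case (F) there is nothing to prove. In case (N), Lemmas 2 and 3 show that $R$ is a valley with $\rho^-(R)<\gamma$. If $R\ne S$, then (17) and (25) give the second inequality of (7).

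**b) Every stable valley occurs**

Let $W$ be stable. All levels now refer to $W$ unless indicated otherwise.

1. We first exhibit an infinite trajectory of the original process all of whose initial segments have positive probability. It begins by walking to some $x\in B$. If $W$ is flat, it then moves along edges of $W$ for ever, and $T_n\to0$.

If $W$ is not flat, then $g>0$, so $x$ is a pit. Fix a neighbour $y\in W$ of $x$. Whenever the trajectory is at $x$, it moves to $y$ and back if the temperature exceeds $t_W/4$, and it rejects $y$ otherwise. Since $\Delta_n,\vartheta_n\to0$ and $\sum\Delta_n=\infty$, we get $0<\liminf T_n\le\limsup T_n\le t_W/4$.

We follow this trajectory up to a large time $N$ and start a $W$-process there. By (14) and Kolmogorov's inequality, $\mathbf P(\sup_{k\ge N}T_k>t_W)\to0$ as $N\to\infty$.

2. We show that $\mathbf P(R=W)\to1$ for this $W$-process. For flat $W$ this is immediate from Lemmas 1 and 2a).

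For non-flat $W$, define $\rho,\eta,y_k$ and the weight (23) as in the proof of Lemma 3, with $V=W$. For large $N$ we have $y_N<1-\eta$. Let $\tau:=\inf\{k\ge N\mid y_k>1\}$. For $N\le k<\tau$ we have $T_k\ge d/\log k$ and $v_k=k^{-1-\eta}e^{d\beta_k}\le k^{-\eta}$. Hence (16) and (24) hold for all these $k$ once $N$ is large. All constants in this step are deterministic and independent of $N$ and $n$.

Let $\sigma:=\min\{\tau,n\}$. With sums starting at $N$, put

$$u(x):=\mathbf E\,U_\sigma(x),\qquad J:=\mathbf E\sum_{k<\sigma}v_ke^{-\rho d\beta_k}|\xi_{k+1}|<\infty .$$

For $k<\tau$ we have $e^{\rho d\beta_k}\le k^\rho$. So by (16) the weights in (21) satisfy, for $k+1<\sigma$,

$$|w_{k+1}-w_k|\le Kv_k\big(1/k+|\beta_{k+1}-\beta_k|\big)\le Kk^{-1-\eta}+Kk^{\rho-\gamma}(\log k)^2\,v_ke^{-\rho d\beta_k}|\xi_{k+1}| .$$

The right side of (21), stopped at $\sigma$, thus has mean at most $KN^{-\eta}(1+J)$. By (22), the weighted exits from $D$ have mean at least $K^{-1}\min_Du$, and the weighted entries have mean at most $K\max_{W\setminus D}u$. Therefore

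$$\min_Du\le K\Big(\max_{W\setminus D}u+N^{-\eta}(1+J)\Big).$$

On $B$ we have $u\le K\sum_{k\ge N}k^{-1-\eta}\le KN^{-\eta}$. By (S), $\max u\le KN^{-\eta}(1+J)$. On the other hand, (13) and $A_k\le e^{-(\ell-c(X_k))\beta_k}$ give $J\le K\max u$. So $J\le KN^{-\eta}$ for large $N$.

Suppose that $\tau<\infty$, and let $j<\tau$ be the last time with $y_j<1-\eta$. Then $\beta_\tau-\beta_j\ge(\eta/d)\log N$, while $|\beta_{j+1}-\beta_j|\le1$. By (24), the sum defining $J$, taken up to $\tau$, is at least 1 for large $N$. Letting $n\to\infty$ we obtain $\mathbf P(\tau<\infty)\le KN^{-\eta}$.

On $[\tau=\infty]$ we have $e^{-d\beta_k}\ge1/k$ for all $k\ge N$. This excludes (F). It also excludes $R=V\subsetneq W$, because then $r(V)-m(V)\le d$, contrary to (17). Hence $R=W$ almost surely on $[\tau=\infty]$.

3. Fix $N$ so large that $E:=[R=W,\ \sup_{k\ge N}T_k\le t_W]$ has positive probability. If $W=S$ we are done. Otherwise put

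$$a_k:=\alpha(X_k,T_k,Y_{k+1})\mathbf 1_{[Y_{k+1}\notin W]}\le e^{-(r-c(X_k))\beta_k}<1 .$$

Almost surely on $E$ we have $\sum a_k<\infty$. For flat $W$ this follows from $T_k\log k\to0$. For non-flat $W$ it follows from (7), (25) and (18) with $v_k=e^{-(r-h)\beta_k}$.

Couple the original process to the $W$-process by an additional coin at each step, which accepts an outside candidate with probability $a_k$. On $E$ the two processes agree as long as all coins fail. Given the whole $W$-process, this happens for ever with probability $\prod(1-a_k)>0$. Together with step 1 this proves (b).

**c) Concentration on the bottom**

1. For flat $V$ we have $B=V$ and the claim is clear. Otherwise define $b_n$ for large $n$ by $e^{gb_n}=(\kappa/g)s_n(\log s_n)^2$. By Lemma 3, $\beta_n-b_n\to0$ almost surely on $[R=V]$.

Fix $n$ and put $b:=b_n$ and $L:=\lceil e^{db}\rceil$. By (7), $L=o(n)$, so $b_n-b_{n-L}\to0$.

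Define a process $X'$ in $V$ from time $n-L$ on. It copies $X$ until $X$ is about to leave $V$ or $|\beta_k-b|>1$. From then on it rejects all candidates outside $V$, including the one that triggered the change, and uses the inverse temperature $b$. If $X_{n-L}\notin V$, it starts in this second mode from a fixed state of $V$.

Then $\mathbf P(R=V,\ X'_n\ne X_n)\to0$. Given the past, $X'$ moves along an edge $(x,y)$ of $V$ with $x\ne y$ with probability between $K^{-1}$ and $K$ times $e^{-(\lambda(x,y)-c(x))b}$.

2. Condition on the past up to a time $j\ge n-L$. Let $\chi:=\mathbf 1_{[X'_j\notin B]}$ and $\tau:=\inf\{k\ge1\mid X'_{j+k}\in B\}$. For an integer $M$ put

$$u(x):=e^{(c(x)-m)b}\,\mathbf E\,\#\{0\le k<\min\{\tau,M\}\mid X'_{j+k}=x\}.$$

Then $u\le1$ on $B$. For non-empty $D\subset V\setminus B$, the number of exits from $D$ exceeds the number of entries by at most $\chi$. Taking means gives

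$$K^{-1}e^{-(\lambda_D-m)b}\min_Du\le Ke^{-(\lambda_D-m)b}\max_{V\setminus D}u+\chi .$$

By (S), $\max u\le K(1+\chi e^{db})$.

Let $\omega:=\min_{V\setminus B}c-m>0$ and let $M\to\infty$. We obtain $\mathbf E(\tau-1)\le Ke^{-\omega b}$ if $\chi=0$, and $\mathbf E\,\tau\le Ke^{-\omega b}L$ if $\chi=1$.

3. Decompose according to the last visit to $B$ during $[n-L,n]$, if there is one. Markov's inequality gives

$$\mathbf P(X'_n\notin B)\le Ke^{-\omega b}\Big(1+\sum_{i=1}^L\frac1i\Big)\le Kbe^{-\omega b}\to0. \qquad ■$$

### A.3 Proof of Theorem 2

1. If a valley meets $S^*$, its bottom lies in $S^*$. So Theorem 1(a) and (c) give $p=\mathbf P(R\cap S^*\ne\emptyset)$. With Theorem 1(b) this proves part (b). It also shows that $p=1$ exactly when every stable valley meets $S^*$.

2. A stable valley disjoint from $S^*$ has $\gamma\le\rho^+\le\gamma^*$.

Conversely, let $\gamma\le\gamma^*$. Choose $V$ minimal under inclusion among the valleys that avoid $S^*$ and have $\rho^+\ge\gamma$. Suppose that $\rho^-(V)\ge\gamma$, so that $\ell<h$. Let $V'$ be a component of $\{x\in V\mid c(x)<h\}$ containing an edge of level $\ell$. It is a valley with $\ell(V')=\ell$, $r(V')=h$ and $m(V')\ge m$. Hence $\rho^+(V')\ge\rho^-(V)\ge\gamma$, contradicting minimality. So $V$ is stable, which proves (a).

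3. A valley $V\ne S$ has $\rho^+(V)=1$ exactly when $\ell=m$. In that case a component of $B$ containing an edge is a flat valley. This proves (c). ■

### A.4 Proof of Theorem 3

Parts (a) and (b) are contained in Lemmas 1–3 with $W=S$. For (11), note that $s_n\sim\Delta n^{1-\gamma}/(1-\gamma)$ if $\gamma<1$, and $s_n\sim\Delta\log n$ if $\gamma=1$.

For (c), use (18) with $v\equiv1$. Both sides diverge, so we may replace $\beta_k$ by the sequence $b_k$ of A.2c). The sequence $p_k:=e^{-db_k}$ is regularly varying with index $-(1-\gamma)d/g>-1$, whence $P_n=O(np_n)$. With $f_k:=e^{(h-c(x))b_k}$, the product $f_kp_k$ is eventually non-increasing. Thus $f_nP_n=O(\sum_{k\le n}f_kp_k)$, and (A) yields (12). ■

### A.5 Proof of Theorem 4

a) There are no flat valleys. The stable valleys are the same for all $ac$, and each has its bottom in $S^*$. Let $q$ be the minimum of $(1-\gamma)\omega/g$ over these valleys, with $\omega$ as in A.2c). This number does not depend on $a$, and $0<q<1$ by (7). The claim follows from (10) and (12).

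b) Suppose that a fixed non-increasing schedule $(t_n)$ has the property. We may assume $q<1$. Take $a=1$ and put $\overline c:=\max c-\min c$. Every neighbour of an optimal state is non-optimal. So, given $\mathcal F_k$, at least one of $X_k,X_{k+1}$ lies outside $S^*$ with probability at least $e^{-\overline c/t_k}$. By (L),

$$n\,e^{-\overline c/t_n}\le\sum_{k<n}e^{-\overline c/t_k}=O(n^{1-q}).$$

Hence $\sum_ne^{-a\underline c/t_n}<\infty$ for large $a$. For such $a$, the search applied to $ac$ has positive probability of walking to a non-optimal local minimum and rejecting every later candidate. This is a contradiction. ■
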